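# Reducing Tensor Product Matrices to Polylogarithmic Order in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the order of a tensor product matrix can be made polylogarithmic in almost linear time. The input is $q$ matrices with $n$ columns, any number of rows, and $N$ nonzero entries in total. For any fixed $\gamma>0$, we compute in time $\widetilde O(N+n^{1+\gamma})$ a matrix built from tensor products of polylogarithmically many factors. Its Gram matrix matches that of the $q$-fold column-wise product up to inverse polynomial error.

As a result, we estimate the norm of a sum of $n$ rank-one tensors in the same time. We also compute a constant-accuracy spectral approximation at statistical dimension $s$ in time $\widetilde O(N+n^{1+\gamma}+ns)$. Neither bound has a polynomial factor in $q$. For leverage score sampling of the original rows, we reduce the dependence on the order from $q^7$ to $q$. Finally, we prove that oblivious tree sketches with the usual variance guarantee need nearly quadratic work in $q$ per column.

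## 1 Introduction

Kernel regression, kernel PCA and the compression of low-rank tensors all operate on the Gram matrix $K=\Phi^\top\Phi$ of a feature matrix that is too tall to write down. We study the case
$$\Phi=X^{(1)}\otimes\cdots\otimes X^{(q)},\qquad X^{(a)}\in\mathbb R^{d\times n},$$
where column $i$ of $\Phi$ is the tensor product of the $i$-th columns of the factors. Every product of $q$ kernels has a feature matrix of this form. It has $d^q$ rows, while the input has size $N=\sum_a\operatorname{nnz}(X^{(a)})$.

We say that $Z$ gives an *$(\epsilon,\lambda)$-spectral approximation* to $K$ if
$$(1-\epsilon)(K+\lambda I)\preceq Z^*Z+\lambda I\preceq(1+\epsilon)(K+\lambda I).\tag{1}$$
The goal is a number of rows close to the statistical dimension $s_\lambda=\operatorname{tr}(K(K+\lambda I)^{-1})$, and a runtime close to $N$.

Woodruff and Zandieh (2022, Theorem 2.7 and Appendix B) achieve (1) by sampling rows of $\Phi$ in time
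$$\widetilde O\big(N+q^7s_\lambda^2n/\epsilon^4\big).$$
The first term dominates only if the factors have about $q^6s_\lambda^2$ nonzeros per column. Thus this is an input sparsity bound only when the order is small. We remove that restriction.

### 1.1 Our Main Results

Below, $\gamma>0$ is any fixed constant, $s\ge\max(1,s_\lambda)$, and $\omega$ is an exponent of matrix multiplication.

- The basic primitive is estimating $\|\Phi v\|$, the norm of a sum of $n$ rank-one tensors. Exact evaluation takes time $O(nN)$. The data structure of Woodruff and Zandieh (2022) takes time $\widetilde O(N+q^2n)$ at constant accuracy.

  *Can this norm be estimated in almost linear time, for every order and every factor dimension?*

  Theorem 4.2 does so in time $\widetilde O(N+n^{1+\gamma}+n/\epsilon^2)$, even under polynomially large cancellation among the summands. It follows from our main result, Theorem 3.2, which reduces any tensor product matrix to polylogarithmic order.

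- For general factors, earlier algorithms for (1) either pay a polynomial in $q$ or multiply $N$ by $s$.

  *Can a spectral approximation be computed in about the time needed to read the input and write the output?*

  Theorem 5.1 gives time $\widetilde O(N+n^{1+\gamma}+ns)$ for constant $\epsilon$. For general $\epsilon$ it gives $O(\epsilon^{-2}s\log n)$ rows in time $\widetilde O(N+n^{1+\gamma}+ns/\epsilon^2+ns^{\omega-1})$.

- The same theorem samples actual rows of $\Phi$ in time $\widetilde O(N+qn^{1+\gamma}+qns/\epsilon^2+ns^{\omega-1})$. For dense factors with $q=d=s=\sqrt n$ and constant $\epsilon$, this is $\widetilde O(n^2)$, the input size. The previous row sampling bound is $\widetilde O(n^{5.5})$, and Nyström sampling takes $\widetilde O(n^{2.5})$.

- Better tree sketches could not give our norm bound through the usual analysis. By Theorem 6.1, once $d$ is at least logarithmic, any oblivious tree sketch with mean squared error $\epsilon^2$ has total width $\widetilde\Omega(q^2/\epsilon^2)$. This holds even if its maps are correlated.

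- Corollary 7.1 applies the results to product kernels, including the $\ell_1$-Laplace and product Matérn kernels, with no bound on the radius of the data.

### 1.2 Our Techniques

- Fix a product vector $c$ and split each factor of a product vector $u$ into parts parallel and orthogonal to the corresponding factor of $c$. If $u$ is near $c$, almost all of its norm lies on terms with few orthogonal parts. Hashing the modes into a few blocks then lowers the order. The difficulty is that the columns are not all near one center. Partitioning them does not help, since columns in different parts can nearly cancel.

- We partition the feature space instead. Let $H_c$ count the orthogonal parts. If $f^2+g^2=1$, then $z\mapsto(f(H_c)z,\,g(H_c)z)$ is an isometry, so it respects all cancellations. We choose $g$ to be a smooth step at radius $\rho$. It erases product vectors inside the ball and fixes those outside. A product vector near the boundary becomes a sum of logarithmically many product vectors, and *this number does not depend on $\rho$*.

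- We repeat this cut with random radii. A product vector is much more likely to be erased than split, so only $O(n)$ product vectors ever appear. A power law for the radii also pays for finding the points of each ball.

- To sample original rows, we split the modes in half and use the reduced form of one half to sum out its modes. Rejection sampling makes each step essentially exact, so no step needs a sketch of accuracy $1/q$.

### 1.3 Related Work

TensorSketch (Pham and Pagh, 2013; Avron et al., 2014) has exponential dependence on $q$. Ahle et al. (2020) made the dependence polynomial with a tree of sketches, and obtain (1) in time $\widetilde O(q^5\epsilon^{-2}(N+ns))$. Tensor train sketches (Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026) use width proportional to $q$ at each of $q$ nodes. Ma and Solomonik (2022) prove cost lower bounds for a class of Gaussian tensor network embeddings.

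Among sampling methods, Woodruff and Zandieh (2020, 2022) are the closest to this work. Our Lemma 4.1 adapts their method of choosing an index piece by piece from sketched norms. The exact sampler of Bharadwaj et al. (2023) forms $n\times n$ Gram matrices. Nyström sampling (Musco and Musco, 2017) takes time $\widetilde O(sN+ns^2)$ at constant accuracy.

Several ingredients come from other areas. Expansion around cluster centers goes back to the fast Gauss transform (Greengard and Strain, 1991). Cutoffs with $f^2+g^2=1$ are standard in the localization of Schrödinger operators. Smoothed counting measurements on product states appear in Aaronson and Rothblum (2019). Ball carving with random radii follows Linial and Saks (1993) and Bartal (1996). Our hashing step uses balanced hash families (Alon and Gutner, 2010).

## 2 Preliminaries

We write $F[x]$ for row $x$ of a matrix $F$, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm. We assume $n\ge2$ and delete zero columns and unused rows, so that $nq\le N$ and $d\le N$. We work in the real RAM model, with elementary functions, rounding and random sampling at unit cost.

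Fix constants $\gamma,\zeta\in(0,1/2]$. For $\epsilon,\delta\in(0,1/2]$, put $L=\log(N/(\epsilon\delta))$, where an absent parameter is set to $1/2$. The notation $\widetilde O$ hides a polynomial in $L$, whose degree may depend on $\gamma$. *High probability* means $1-e^{-CL}$ for any prescribed constant $C$.

We use three known results.

**Lemma 2.1** (PolySketch; Ahle et al., 2020; Woodruff and Zandieh, 2022, Lemma 2.3). *For all $p,d,\xi$ there is a random real matrix $S$ with $O(p/\xi^2)$ rows and $d^p$ columns such that, for every fixed $M$,*
$$\Pr\big[\|SM\|_F^2\in(1\pm\xi)\|M\|_F^2\big]\ge19/20.$$
*Computing $S(y_1\otimes\cdots\otimes y_p)$ takes time $O(p^2\xi^{-2}\log^2(p/\xi)+\sum_b\operatorname{nnz}(y_b))$.*

This covers complex $M$, by applying it to $[\operatorname{Re}M,\operatorname{Im}M]$.

**Lemma 2.2** (Ahle et al., 2020, Theorem 3). *There is a random real $S$ with $m=\widetilde O(p^4s/\epsilon^2)$ rows and $d^p$ columns with the following property. For every $\lambda>0$ and every fixed real $M$ with $O(n)$ columns and $\lambda$-statistical dimension at most $s$, the matrix $SM$ gives an $(\epsilon,\lambda)$-spectral approximation to $M^\top M$ with probability $1-1/\operatorname{poly}(n)$. Computing $S(y_1\otimes\cdots\otimes y_p)$ takes time $\widetilde O(pm+p^5\epsilon^{-2}\sum_b\operatorname{nnz}(y_b))$.*

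The runtime is stated there for equal factors. The algorithm sketches each factor at its own leaf and does not use their equality.

**Lemma 2.3** (Ridge leverage sampling; see Cohen et al., 2017). *Let $F$ have $n$ columns and put $\tau_x=F[x](F^*F+\lambda I)^{-1}F[x]^*$. Let $(p_x)$ be a distribution with $p_x=\Omega(\tau_x/s)$, where $s\ge1$. Then $m=O(\epsilon^{-2}s\log n)$ independent samples $F[x]/\sqrt{mp_x}$ give an $(\epsilon,\lambda)$-spectral approximation to $F^*F$ with probability $1-1/\operatorname{poly}(n)$.*

This is a consequence of the matrix Bernstein inequality and holds over $\mathbb C$.

## 3 Order Reduction for $\bigotimes_{a=1}^qX^{(a)}$

In Sections 3 and 4 the factors may be complex, and their columns are normalized to unit length. Column norms are restored by a diagonal scaling.

**Definition 3.1** (Reduced form). A matrix $\Gamma$ with $n$ columns is in *reduced form of size $N'$* if it is given as $\Gamma=DYA$, where:

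- $Y=Y^{(1)}\otimes\cdots\otimes Y^{(p)}$ has order $p=\operatorname{poly}(L)$ and $\widetilde O(n)$ columns. Its factors have $e^{O(L)}$ rows and $N'$ nonzeros in total.
- $A$ has at most one nonzero in each row.
- $D$ is positive diagonal, with $D_{yy}^{-2}\in[1-\zeta,1+\zeta]$, and each entry is computable in time $\operatorname{poly}(L)$.

An explicitly given matrix is in reduced form with $p=1$.

**Theorem 3.2** (Order reduction). *For any factors with unit columns and any $\delta\in(0,1/2]$, one can compute in time $\widetilde O(N+n^{1+\gamma})$, with high probability, a matrix $\Gamma$ in reduced form of size $\widetilde O(N)$ such that*
$$\|\Gamma^*\Gamma-\Phi^*\Phi\|\le\delta.$$

The theorem follows by combining Lemmas 3.4 and 3.5 below.

### 3.1 Cutting Out a Ball

An *atom* is a tensor product $u=u_1\otimes\cdots\otimes u_q$ of unit vectors in $\mathbb C^d$. We store its factors and write $\operatorname{nnz}(u)=\sum_a\operatorname{nnz}(u_a)$. For atoms $u,c$, define
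$$\operatorname{dist}(u,c)^2=\sum_{a=1}^q\big(1-|c_a^*u_a|^2\big),\qquad H_c=\sum_{a=1}^q(I-c_ac_a^*)_{\text{mode }a}.$$
The summands of $H_c$ are commuting projections. Hence
$$e^{\mathrm i\theta H_c}u=\bigotimes_{a=1}^q\Big((c_a^*u_a)c_a+e^{\mathrm i\theta}\big(u_a-(c_a^*u_a)c_a\big)\Big)\tag{2}$$
is again an atom, with at most $\operatorname{nnz}(u)+\operatorname{nnz}(c)$ nonzeros.

**Lemma 3.3** (Smooth cut). *Let $0<\eta<1/2$, $t=\sqrt{\ln(2/\eta^2)}$, $T=\lceil80\ln(1/\eta)\rceil$ and $\rho\ge3t$. There are functions $f,g:\mathbb Z_{\ge0}\to[0,1]$, a real $\theta$, and numbers $b_{-T},\dots,b_T$ of modulus at most $1$, each computable in time $\operatorname{poly}(T)$, with the following properties. We have $f^2+g^2=1$, and $f(w)=0$ for $w\ge(\rho+t)^2$. For all atoms $u,c$ at distance $r$:*

1. *If $r<\rho-2t$, then $\|g(H_c)u\|\le2\eta$.*
2. *If $|r-\rho|\le2t$, then $\|g(H_c)u-\sum_jb_je^{\mathrm ij\theta H_c}u\|\le2\eta$.*
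3. *If $r>\rho+2t$, then $\|g(H_c)u-u\|\le2\eta$ and $\|f(H_c)u\|\le2\eta$.*

The proof is in Appendix A.1.

### 3.2 Carving the Feature Space

Let $m_0=\lceil CL^4\rceil$ for a large constant $C$. With $t,T$ as in Lemma 3.3, set
$$\eta=\frac{\delta}{20000n^3},\quad\Lambda=100m_0^2,\quad\alpha=\frac{\gamma\ln n}{\ln\Lambda},\quad\sigma=\frac1{8T+4},\quad\rho_0=\frac{12t(\alpha+1)}\sigma .$$
Put $\rho_{\max}=\rho_0(400n)^{1/\alpha}$. Then $\Lambda^\alpha=n^\gamma$ and $\rho_{\max}\le\rho_0\Lambda^{10/\gamma}=\operatorname{poly}(L)$.

A *term* $(i,\beta,u)$ stands for the contribution $\beta u$ to column $i$, where $u$ is an atom.

> **Algorithm 1: Carve**
>
> **input:** the columns $u^1,\dots,u^n$ of $\Phi$
>
> 1. Make the terms $(i,1,u^i)$, $i\in[n]$, live.
> 2. For $k=1,2,\dots$, while some term is live:
>    1. Let $c^k$ be the atom of a live term with the fewest nonzeros. Break ties by order of creation.
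>    2. Draw $\rho_k\ge\rho_0$ independently with $\Pr[\rho_k\ge x]=(\rho_0/x)^\alpha$. Take $f_k,g_k,\theta,(b_j)$ from Lemma 3.3 for this radius.
>    3. Move all live terms within distance $\rho_k+2t$ of $c^k$ into a cluster $\mathcal C_k$.
>    4. For each $(i,\beta,u)\in\mathcal C_k$ at distance at least $\rho_k-2t$, create the live terms $(i,\beta b_j,e^{\mathrm ij\theta H_{c^k}}u)$ for $|j|\le T$. Process parents in order of creation.
>
> **output:** all triples $(c^k,f_k,\mathcal C_k)$

**Overview of Algorithm 1.** The live terms represent the part of $\Phi$ that has not yet been localized. Round $k$ replaces this part by its image under $g_k(H_{c^k})$, up to a tiny error. It sets aside the matrix $\Psi_k$ whose $i$-th column is
$$f_k(H_{c^k})\sum_{(i,\beta,u)\in\mathcal C_k}\beta u.$$
Call a finished run *good* if it has at most $40n$ terms in all, these have at most $40N$ nonzeros, and every radius is at most $\rho_{\max}$.

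**Lemma 3.4.** *With high probability, a good run can be produced in time $\widetilde O(N+n^{1+\gamma})$. Every good run satisfies $\|\sum_k\Psi_k^*\Psi_k-\Phi^*\Phi\|\le\delta$.*

**Lemma 3.5.** *Given a good run, one can compute in time $\widetilde O(N)$, with high probability, a matrix $\Gamma$ in reduced form of size $\widetilde O(N)$ with $\Gamma^*\Gamma=\sum_k\Psi_k^*\Psi_k$.*

The proofs are in Appendices A.2 and A.3.

## 4 Data Structures for Norm Estimation and Sampling

At polylogarithmic order, PolySketch costs only polylogarithmic factors. This gives the following data structure, analyzed in Appendix B.1.

**Lemma 4.1** (Entry sampler). *Let $F_1,F_2$ be in reduced form of size at most $N'$. After $\widetilde O(N'+n)$ preprocessing, the following can be done with high probability for any fixed $v\in\mathbb C^n$ and $W=F_1\operatorname{diag}(v)F_2^\top$.*

1. *In time $\widetilde O(n)$, draw $(y_1,y_2)$ with probability $|W_{y_1y_2}|^2/\|W\|_F^2$ and return $F_1[y_1]$ and $F_2[y_2]$, or report that $W=0$.*
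2. *In time $\widetilde O(n/\epsilon^2)$, estimate $\|W\|_F^2$ within a factor $1\pm\epsilon$.*

Take $F_1=\Gamma$ from Theorem 3.2, with $\delta/2$ in place of $\delta$, and let $F_2$ be a row of ones. This proves the next theorem.

**Theorem 4.2** (Norm estimation). *After $\widetilde O(N+n^{1+\gamma})$ preprocessing, for any fixed $v$ one can compute in time $\widetilde O(n/\epsilon^2)$ a number $z$ that satisfies, with high probability,*
$$\big|z-\|\Phi v\|^2\big|\le\epsilon\|\Phi v\|^2+\delta\|v\|^2.$$

The cost is polylogarithmic in $1/\delta$. So relative error costs only a polylogarithmic factor in a bound on the cancellation ratio $\|v\|/\|\Phi v\|$.

### 4.1 RowSampler for the Original Rows

Build a balanced binary tree on the modes. For each node $I\subseteq[q]$, let $\Phi_I=\bigotimes_{a\in I}X^{(a)}$ and compute $\Gamma_I$ by Theorem 3.2.

> **Algorithm 2: RowSampler$(I,v)$**
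>
> 1. If $I=\{a\}$, return $x$ with probability proportional to $|(X^{(a)}v)_x|^2$.
> 2. Let $I_1,I_2$ be the children of $I$. Draw an entry $(y_1,y_2)$ of $\Gamma_{I_1}\operatorname{diag}(v)\Gamma_{I_2}^\top$.
> 3. $x_1\gets$ RowSampler$(I_1,\ \Gamma_{I_2}[y_2]\circ v)$.
> 4. $x_2\gets$ RowSampler$(I_2,\ \Phi_{I_1}[x_1]\circ v)$.
> 5. Return $(x_1,x_2)$.
>
> Steps 1 and 2 use Lemma 4.1. If it reports a zero matrix, return any index.

**Overview of Algorithm 2.** The marginal distribution of $x_1$ depends on the second half of the modes only through their Gram matrix. We may therefore replace $\Phi_{I_2}$ by $\Gamma_{I_2}$ when drawing $x_1$. We then discard $y_2$ and draw $x_2$ conditionally on $x_1$.

**Lemma 4.3.** *Let $\delta\le1/q$. After $\widetilde O(N+qn^{1+\gamma})$ preprocessing, RowSampler$([q],v)$ takes time $\widetilde O(qn)$. Its output can be coupled to agree with high probability with a sample whose distribution $P$ satisfies*
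$$\sum_x\Big|\,\|\Phi v\|^2P(x)-|(\Phi v)_x|^2\Big|\le20q\delta\|v\|^2.$$
*Polynomially many calls can be coupled in this way to independent samples.*

The proof is in Appendix B.2.

## 5 Spectral Approximation and Leverage Score Sampling

**Theorem 5.1.** *Let $X^{(1)},\dots,X^{(q)}\in\mathbb R^{d\times n}$ and $\lambda>0$ satisfy $\|\Phi\|_F^2/\lambda\le\operatorname{poly}(N)$. Suppose we are given $s$ with $\max(1,s_\lambda)\le s\le n$. With probability $1-1/\operatorname{poly}(n)$, a real matrix $Z$ satisfying (1) can be computed in each of the following ways.*

1. *For constant $\epsilon$, with $\widetilde O(s)$ rows, in time $\widetilde O(N+n^{1+\gamma}+ns)$.*
2. *With $O(\epsilon^{-2}s\log n)$ rows, in time $\widetilde O(N+n^{1+\gamma}+ns/\epsilon^2+ns^{\omega-1})$.*
3. *As $O(\epsilon^{-2}s\log n)$ rescaled rows of $\Phi$, together with their indices and weights, in time $\widetilde O(N+qn^{1+\gamma}+qns/\epsilon^2+ns^{\omega-1})$.*

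The proof is in Appendix C.

**Remark on the runtime.** The term $n^{1+\gamma}$ is at most $N$ once $q\ge n^\gamma$. The term $qns/\epsilon^2$ in part 3 is, up to logarithms, the cost of multiplying out the sampled rows directly. The hidden logarithmic powers are large and grow with $1/\gamma$, so these are asymptotic results. We do not know whether $n^{1+\gamma}$ can be replaced by $n$.

## 6 A Lower Bound for Tree Sketches

A *tree sketch* is a rooted binary tree whose leaves are the $q$ modes, with a linear map into $\mathbb C^{m_\nu}$ at each node $\nu$. The map at a leaf acts on $\mathbb C^d$. The map at an internal node acts on the tensor product of its children's outputs. The *total width* $\sum_\nu m_\nu$ is the number of intermediate coordinates in one evaluation. PolySketch and tensor train sketches have this form.

**Theorem 6.1.** *Let $0<\epsilon\le1/2$, $k=\lceil\log_2(q/\epsilon^2)\rceil$ and $d,q\ge2k$. Consider any distribution on tree sketches $S$ with $\mathbb E(\|Su\|^2-1)^2\le\epsilon^2$ for every atom $u$. Then some sketch in its support has total width at least*
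$$\frac{\lfloor q/(2k)\rfloor^2}{12\epsilon^2}.$$

The proof is in Appendix D. By Minkowski's inequality, the hypothesis holds for every real sketch with this guarantee on all real unit vectors. PolySketch has that guarantee at total width $O(q^2/\epsilon^2)$, so the bound is tight up to logarithms.

## 7 Generalization to Product Kernels

**Corollary 7.1.** *Let $K$ be the matrix of a kernel $\prod_{a=1}^qk_a(x_a,y_a)$ on any $n$ points of $\mathbb R^q$. Suppose each $k_a$ is a unit-variance Laplace kernel, Gaussian kernel, or Matérn kernel of bounded half-integer smoothness, with any bandwidth. For $\lambda\ge1/\operatorname{poly}(nq)$, parts 1 and 2 of Theorem 5.1 hold for $K$ with $nq$ in place of $N$.*

The proof is in Appendix E. Theorem 5.1 also applies directly to kernels $\prod_a(1+\langle x_a,y_a\rangle)$ on sparse blocks $x_a$ of any dimension.

## References

- S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.
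- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020. Numbering follows arXiv:1909.01410.
- N. Alon and S. Gutner. Balanced families of perfect hash functions and their applications. ACM Trans. Algorithms, 2010.
- H. Avron, H. Nguyen and D. Woodruff. Subspace embeddings for the polynomial kernel. NIPS, 2014.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- V. Bharadwaj, O. Malik, R. Murray, L. Grigori, A. Buluç and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. NeurIPS, 2023.
- P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
- M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.
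- L. Greengard and J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
- J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. MLSP, 2010.
- N. Linial and M. Saks. Low diameter graph decompositions. Combinatorica, 1993.
- L. Ma and E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. NeurIPS, 2022.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. NIPS, 2017.
- N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. KDD, 2013.
- B. Rakhshan and G. Rabusseau. Tensorized random projections. AISTATS, 2020.
- D. Woodruff and A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. ICML, 2020.
- D. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. ICML, 2022.

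## A Proofs for Order Reduction

### A.1 Proof of Lemma 3.3

Let $\xi$ be a sum of independent Bernoulli variables with means $1-|c_a^*u_a|^2$, so that $\mathbb E\xi=r^2$. The component of $u$ in the $w$-eigenspace of $H_c$ has squared norm $\Pr[\xi=w]$.

For $r>0$, the Chernoff bound for either tail beyond $y$ is $\exp(-[y\ln(y/r^2)-y+r^2])$. Applying $\ln z\ge1-1/z$ at $z=\sqrt y/r$ shows that the bracket is at least $(\sqrt y-r)^2$. Thus
$$\Pr\big[|\sqrt\xi-r|\ge t\big]\le2e^{-t^2}=\eta^2,$$
which also holds for $r=0$. Consequently, for any function $F$ with $|F|\le1$,
$$|F(w)|\le\eta\text{ whenever }|\sqrt w-r|<t\quad\Longrightarrow\quad\|F(H_c)u\|\le2\eta.\tag{3}$$

Put $\theta=1/(6\rho t)$ and define, for real $w$,
$$\tilde g(w)=\Pr\Big[\operatorname{Bin}\Big(T,\ \frac{1+\sin(\theta(w-\rho^2))}2\Big)>\frac T2\Big].$$
This is a polynomial of degree at most $T$ in the sine. Hence $\tilde g(w)=\sum_{|j|\le T}b_je^{\mathrm ij\theta w}$. Since $0\le\tilde g\le1$, its Fourier coefficients satisfy $|b_j|\le1$. Define
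$$g(w)=\begin{cases}0,&\sqrt w\le\rho-t,\\ \tilde g(w),&|\sqrt w-\rho|<t,\\ 1,&\sqrt w\ge\rho+t,\end{cases}\qquad f=\sqrt{1-g^2}.$$

Suppose $t\le|\sqrt w-\rho|\le3t$. Then $\rho t\le|w-\rho^2|\le9\rho t$, so the argument of the sine has absolute value in $[1/6,3/2]$. The binomial parameter is therefore at least $0.08$ away from $1/2$, on the side given by the sign of $\sqrt w-\rho$. Hoeffding's inequality gives
$$|g(w)-\tilde g(w)|\le e^{-2T(0.08)^2}\le\eta.$$
Thus $|g-\tilde g|\le\eta$ whenever $|\sqrt w-\rho|\le3t$.

Now apply (3) with $F=g$ in case 1, with $F=g-\tilde g$ in case 2, and with $F=1-g$ and $F=f$ in case 3. ∎

### A.2 Proof of Lemma 3.4

**Size of a run.** Let $P(x)=\Pr[\rho_k\ge x]$, which equals $1$ for $x\le\rho_0$. The function $\ln P$ is $(\alpha/\rho_0)$-Lipschitz on $\mathbb R$, and $6t\alpha/\rho_0\le\sigma/2$. Also $P(r/\Lambda)\le\Lambda^\alpha P(r)$. For every $r\ge0$ it follows that
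$$P(r-4t)\le(1+\sigma)P(r+2t),\qquad P(r/\Lambda)\le2n^\gamma P(r+2t).\tag{4}$$

Condition on the rounds before round $k$, and consider a live term at distance $r$ from $c^k$. Say it is *erased* if $r<\rho_k-2t$, and *split* if $|r-\rho_k|\le2t$. It is erased with probability $P(r+2t)$. By (4), it is split with at most $\sigma$ times that probability.

Give a term with atom $u$ the weight $\operatorname{nnz}(u)+N/n$. The initial weight is $2N$. Since the center is a sparsest live atom, (2) shows that each child has at most twice its parent's weight. Splitting a term thus creates at most $4T+2=1/(2\sigma)$ times its weight.

Let $C_k$ be the weight created by splits in the first $k$ rounds, and let $E_k$ be the weight erased. Both are bounded for each $k$. We have shown that $\mathbb EC_k\le\frac12\mathbb EE_k$, and clearly $E_k\le2N+C_k$. Hence $\mathbb EC_k\le2N$. Letting $k\to\infty$, the expected weight of all terms is at most $4N$. Their expected number is at most $4n$.

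With probability at least $9/10$ the total weight is at most $40N$, and then there are at most $40n$ terms. Every round erases its center, so there are also at most $40n$ rounds. One of the first $40n$ radii exceeds $\rho_{\max}$ with probability at most $1/10$. Thus a run is good with probability at least $4/5$.

**Accuracy.** Consider a good run. Let $\Phi_k$ be the matrix represented by the live terms after round $k$. Thus $\Phi_0=\Phi$, and the last $\Phi_k$ is zero. All coefficients satisfy $|\beta|\le1$. Applying Lemma 3.3 to each live term gives
$$\|f_k(H_{c^k})\Phi_{k-1}-\Psi_k\|_F\le80n\eta,\qquad\|g_k(H_{c^k})\Phi_{k-1}-\Phi_k\|_F\le80n\eta.$$

The map $z\mapsto(f_k(H_{c^k})z,\ g_k(H_{c^k})z)$ is an isometry. Apply these maps in turn, each to the last block produced by the previous one. Their composition is an isometry $U$. Let $\Psi$ be the stack of the $\Psi_k$, followed by a zero block. By the triangle inequality,
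$$\|U\Phi-\Psi\|_F\le40n\cdot160n\eta=:\delta'.$$
Here $\delta'=0.32\,\delta/n$ and $\|\Phi\|\le\sqrt n$. Therefore $\|\Psi^*\Psi-\Phi^*\Phi\|\le2\sqrt n\,\delta'+\delta'^2\le\delta$.

**Sketching distances.** Let $M(u)$ be block diagonal with blocks $u_au_a^*/\sqrt2$. Then $\operatorname{dist}(u,c)=\|M(u)-M(c)\|_F$. With independent standard real Gaussian vectors $z_j,z_j'$, map $u$ to
$$m^{-1/2}\big(z_j^\top M(u)z_j'\big)_{j\le m}\in\mathbb C^m.$$
This takes time $O(m\operatorname{nnz}(u))$. By (2), at most $N$ coordinates of each Gaussian vector are ever needed.

For two atoms at distance $r$, the squared distance $Q$ of their images is a polynomial of degree four in Gaussian variables. Its mean is $r^2$. Its variance is at most $9r^4/m$, by two applications of the inequality $\mathbb E\|Mz\|^4\le3\|M\|_F^4$. Gaussian hypercontractivity gives
$$\|Q-r^2\|_{L_p}\le(p-1)^2\cdot3r^2/\sqrt m.$$
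Take $p=\Theta(L)$ and apply Markov's inequality. This shows that $m=O(\xi^{-2}L^4)$ preserves the distance within $1\pm\xi$ with high probability.

For each term we keep a *coarse* sketch with $\xi=1/2$ and $m=m_0$, and a *fine* sketch with $\xi=t/(3\rho_{\max})$.

**Finding a cluster.** For each power of two $\Delta\in[\rho_0,2\rho_{\max}]$, take $O(L)$ independent randomly shifted grids in $\mathbb R^{2m_0}$ with side $12m_0\Delta$. Store the live terms in dictionaries indexed by the cells containing their coarse sketches. In round $k$, choose $\Delta\in[\rho_k,2\rho_k)$ and do the following.

1. List the terms that share a cell with $c^k$ in one of the grids for $\Delta$.
2. Keep those whose fine distance from $c^k$ is at most $\rho_k+3t$.
3. Compute exact distances for the kept terms, at cost $O(\operatorname{nnz}(u))$ each.

Suppose the distance sketches are accurate. A member of $\mathcal C_k$ has coarse distance at most $3\Delta$, and hence at most $6m_0\Delta$ in the $\ell_1$ norm. Each grid separates it from $c^k$ with probability at most $1/2$. So it is listed with high probability, and it passes step 2. Conversely, every listed term has true distance at most $2\cdot12m_0\Delta\sqrt{2m_0}\le\Lambda\rho_k$. Every kept term has true distance at most $\rho_k+4t$.

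Algorithm 1 is defined by exact distances, so its run depends only on the input and the radii. In particular it is independent of the sketches and grids. We take a union bound over its first $40n$ terms and rounds. With high probability, the implementation follows the run exactly until it finishes or violates a bound in the definition of a good run.

**Runtime.** By (4), in each round a term lies within $\Lambda\rho_k$ with at most $2n^\gamma$ times its probability of being erased. It lies within $\rho_k+4t$ with at most twice that probability. Summing over terms and rounds, the expected number of events of the first kind is at most $8n^{1+\gamma}$. The expected weight of events of the second kind is at most $8N$. These quantities bound the search cost up to $\operatorname{poly}(L)$ factors. Creating, sketching, inserting and deleting a term costs $\operatorname{poly}(L)$ times its weight.

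Abort an attempt if it violates a bound for a good run or exceeds a suitable $\widetilde O(N+n^{1+\gamma})$ time limit. By Markov's inequality, an attempt succeeds with probability at least $1/2$. Making $O(L)$ independent attempts completes the proof. ∎

### A.3 Proof of Lemma 3.5

**Local coordinates.** Put $R=\lceil(\rho_{\max}+t)^2\rceil$. For an atom $u$ in a cluster with center $c$, define
$$\hat u_a=\big(c_a^*u_a,\ u_a-(c_a^*u_a)c_a\big)\in\mathbb C^{d+1},$$
with coordinates $0,\dots,d$. This linear isometry carries $I-c_ac_a^*$ to the projection onto coordinates $1,\dots,d$. For a word $x\in\{0,\dots,d\}^q$, let $|x|$ be its number of nonzero letters. Then $\Psi_k$ has the same Gram matrix as
$$\widehat\Psi_k(x,i)=f_k(|x|)\sum_{(i,\beta,u)\in\mathcal C_k}\beta\prod_a\hat u_a(x_a).$$
Rows with $|x|>R$ vanish.

**Hashing the modes.** Put $B=R^2$ and draw $J=O(\zeta^{-2}RL)$ independent uniform functions $h_j:[q]\to[B]$. Each is injective on a given set of size $w\le R$ with probability
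$$\pi_w=\prod_{0\le l<w}(1-l/B)\ge1/2.$$
Let $J_x$ count the functions that are injective on the support of $x$. There are at most $(q+1)^R$ relevant supports. By Chernoff and union bounds, with high probability
$$J_x/(J\pi_{|x|})\in[1-\zeta,1+\zeta]\quad\text{whenever }|x|\le R.\tag{5}$$

For a term in $\mathcal C_k$ and a function $h_j$, define vectors $y_1,\dots,y_B$, indexed by $\{0\}\cup([q]\times[d])$, by
$$y_b(0)=\prod_{h_j(a)=b}\hat u_a(0),\qquad y_b(a,l)=\mathbf 1[h_j(a)=b]\;\hat u_a(l)\prod_{a'\ne a,\ h_j(a')=b}\hat u_{a'}(0).$$
Prefix and suffix products compute them in time $O(B+\operatorname{nnz}(u))$.

Call an index of $y_1\otimes\cdots\otimes y_B$ *valid* if each block $b$ selects either $0$ or a pair $(a,l)$ with $h_j(a)=b$. Valid indices correspond bijectively to the words $x$ on whose support $h_j$ is injective. The entry at $x$ is $\prod_a\hat u_a(x_a)$, and exactly $|x|$ blocks select a pair. Entries at invalid indices are zero.

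**Applying the cutoff.** Let $F_k(w)=f_k(w)/\sqrt{J\pi_w}$ for $w\le R$, and $F_k(w)=0$ for $R<w\le B$. Write its discrete Fourier expansion as
$$F_k(w)=\sum_{l=0}^B\widehat F_{k,l}\,e^{2\pi\mathrm ilw/(B+1)}.$$
Let $y_b^{l}$ be $y_b$ with all coordinates except $0$ multiplied by $e^{2\pi\mathrm il/(B+1)}$. For each term $(i,\beta,u)\in\mathcal C_k$, each $j\le J$ and each $l\le B$, give $Y$ the column
$$e_{(k,j)}\otimes y_1^l\otimes\cdots\otimes y_B^l,$$
where $e_{(k,j)}$ is a standard basis vector. The corresponding row of $A$ has the entry $\beta\widehat F_{k,l}$ in column $i$.

For valid $x$ with $|x|\le R$, row $(k,j,x)$ of $YA$ is $\widehat\Psi_k[x]/\sqrt{J\pi_{|x|}}$. All other rows vanish. Let $D$ equal $\sqrt{J\pi_{|x|}/J_x}$ on the former rows and $1$ elsewhere. Its entries are computable in time $\operatorname{poly}(L)$ and lie in the required range by (5).

Now $DYA$ contains exactly $J_x$ copies of $\widehat\Psi_k[x]/\sqrt{J_x}$. Its Gram matrix is therefore $\sum_k\Psi_k^*\Psi_k$.

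**Runtime.** The order of $Y$ is $B+1$. Each term lies in one cluster, so $Y$ has at most $40nJ(B+1)$ columns. Its size and construction time are $\widetilde O(N)$. ∎

## B Proofs for the Data Structures

### B.1 Proof of Lemma 4.1

Write $F_j=D_jY_jA_j$ and $W_0=Y_1A_1\operatorname{diag}(v)(Y_2A_2)^\top$. Since $\zeta\le1/2$, every entry $y$ satisfies
$$\tfrac49|W_0(y)|^2\le|W(y)|^2\le4|W_0(y)|^2.$$
Pad the row counts of all factors to a common power of two. The entries of $W_0$ are then indexed by bit strings of length $b=\operatorname{poly}(L)$. The *mass* of a prefix is the sum of $|W_0(y)|^2$ over its extensions.

**Estimating masses.** Let $Y$ be $Y_1$ or $Y_2$. A prefix of a row index fixes the indices of the factors before some $a$, and restricts factor $a$ to a dyadic interval $I$. The selected rows form the matrix
$$\big(Y^{(a)}_I\otimes Y^{(>a)}\big)\Delta.$$
Here $Y_I^{(a)}$ keeps only the rows in $I$, and $Y^{(>a)}$ is the product of the later factors. The diagonal matrix $\Delta$ is the product of the fixed rows, computable in time $\widetilde O(n)$.

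Use Lemma 2.1 with $\xi=1/(40b)$ to precompute sketches of every $Y^{(>a)}$. With an independent degree-one sketch for each $a$, also sketch the nonzero columns of every $Y_I^{(a)}$. Each nonzero entry lies in $O(L)$ dyadic intervals, so the total time is $\widetilde O(N'+n)$. Use independent sketches for $Y_1$ and $Y_2$.

The entries of $W_0$ extending a prefix form a four-way array, and one sketch acts on each of its modes. Apply Lemma 2.1 to the four unfoldings in turn. With probability at least $4/5$, the squared norm of the sketched array is within $(1\pm\xi)^4$ of the mass. It is computed in time $\widetilde O(n)$. The median of $O(b+L)$ independent copies has this accuracy for all of the fewer than $2^{b+1}$ prefixes, with high probability.

**Sampling.** Let $z_0$ be the estimate for the empty prefix. If $z_0=0$, report $W=0$. Otherwise choose the bits one at a time, in proportion to the estimated masses. The resulting probability $\mu(y)$ is known exactly and satisfies
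$$\mu(y)\ge\Big(\frac{1-\xi}{1+\xi}\Big)^{4b}\frac{|W_0(y)|^2}{\|W_0\|_F^2}\ge\frac45\,\frac{|W_0(y)|^2}{\|W_0\|_F^2}.$$
The two rows and the entry $W(y)$ are computed in time $\widetilde O(n)$.

The variable $|W(y)|^2/\mu(y)$ lies in $[0,6z_0]$ and has mean $\|W\|_F^2\ge z_0/3$. Averaging $O(L/\epsilon^2)$ copies proves part 2. For part 1, accept $y$ with probability $|W(y)|^2/(6z_0\mu(y))$. An accepted sample has exactly the required distribution, and $O(L)$ trials suffice with high probability. ∎

### B.2 Proof of Lemma 4.3

Each factor occurs in $O(\log q)$ nodes, which gives the preprocessing time. A call at node $I$ costs $\widetilde O(n|I|)$ outside its recursive calls, for a total of $\widetilde O(qn)$.

Fix matrices $\Gamma_I$ satisfying Theorem 3.2. Consider the ideal algorithm in which steps 1 and 2 always return exact samples. Its queries are independent of the sketches in Lemma 4.1. With high probability those sketches are accurate for all of its polynomially many queries. We can couple the actual and ideal algorithms until the first inaccurate query or failed rejection sampler. So it suffices to analyze the ideal algorithm.

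Let $e_I$ be the least number such that, for all $v$, its output distribution $P_{I,v}$ satisfies
$$\sum_x\Big|\,\|\Phi_Iv\|^2P_{I,v}(x)-|(\Phi_Iv)_x|^2\Big|\le e_I\|v\|^2.$$
At a leaf, $e_I=0$. At an internal node, use subscripts $1,2$ for the children. Assume $\|v\|=1$ and put
$$\mu=\|\Phi_Iv\|^2,\qquad v_y=\Gamma_2[y]\circ v,\qquad v_x'=\Phi_1[x]\circ v.$$
Then $\sum_y\|v_y\|^2\le1+\delta$, $\sum_x\|v_x'\|^2=1$ and $\sum_x\|\Phi_2v_x'\|^2=\mu$. Also $(\Phi_1v_y)_x=(\Gamma_2v_x')_y$. Theorem 3.2 therefore gives
$$\sum_y\Big|\|\Gamma_1v_y\|^2-\|\Phi_1v_y\|^2\Big|\le2\delta,\qquad\sum_x\Big|\sum_y|(\Phi_1v_y)_x|^2-\|\Phi_2v_x'\|^2\Big|\le\delta.\tag{6}$$

In particular $\sum_y\|\Gamma_1v_y\|^2$ is within $3\delta$ of $\mu$. If this sum is zero, any output has error at most $2\mu\le6\delta$.

Otherwise, step 2 selects $y_2=y$ in proportion to $\|\Gamma_1v_y\|^2$. The vector $(\mu\Pr[y_2=y])_y$ is thus within $5\delta$ of $(\|\Phi_1v_y\|^2)_y$ in the $\ell_1$ norm. By the definition of $e_1$ and the second bound in (6), the vector $(\mu\Pr[x_1=x])_x$ is within $6\delta+(1+\delta)e_1$ of $(\|\Phi_2v_x'\|^2)_x$. Step 4 adds at most $e_2\sum_x\|v_x'\|^2=e_2$. Hence
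$$e_I\le(1+\delta)e_1+e_2+6\delta.$$
By induction, $e_{[q]}\le6q\delta(1+\delta)^q\le20q\delta$. ∎

## C Proof of Theorem 5.1

We prove each part with error $O(\epsilon)$, which suffices after rescaling $\epsilon$. Take $\delta=(\epsilon/N)^C$ for a large constant $C$. Apply Theorem 3.2 to the normalized factors and absorb the column norms into $A$. Then
$$\|\Gamma^*\Gamma-K\|\le\delta\|\Phi\|_F^2\le\epsilon\lambda/n.\tag{7}$$
Both $\Gamma^*\Gamma$ and $K'=(YA)^*YA$ are at most $2K+(2\lambda/n)I$. The function $x\mapsto x/(x+\lambda)$ is increasing and subadditive. So both matrices have statistical dimension at most $2s+2\le4s$.

**Part 1.** Take $\zeta=\epsilon$, so that $(1-\epsilon)\Gamma^*\Gamma\preceq K'\preceq(1+\epsilon)\Gamma^*\Gamma$. Put
$$E=YA(K'+\lambda I)^{-1/2},\qquad M=[\operatorname{Re}E,\operatorname{Im}E].$$
Then $MM^\top=\operatorname{Re}(EE^*)\preceq I$ and $\|M\|_F^2\le4s$. Lemma 2.2 with regularizer $1$ gives $\|M^\top(S^\top S-I)M\|\le2\epsilon$. Hence $\|E^*(S^\top S-I)E\|\le4\epsilon$.

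Together with (7), this shows that $SYA$ gives an $(O(\epsilon),\lambda)$-spectral approximation to $K$. Since $Y$ has order $\operatorname{poly}(L)$, this matrix has $\widetilde O(s)$ rows and is computed in time $\widetilde O(N+ns)$. Stacking its real and imaginary parts preserves its quadratic form on real vectors, and gives $Z$.

**Approximate leverage scores.** Let $Z_0$ come from part 1 with error $1/2$. Put
$$Q=Z_0^\top Z_0+\lambda I,\qquad V=\ell^{-1/2}Q^{-1}\big[Z_0^\top,\sqrt\lambda I\big]G,$$
where $G$ is a standard Gaussian matrix with $\ell$ columns. By the Woodbury identity, $V$ is computed in time $\widetilde O(ns^{\omega-1}+ns\ell)$.

For a fixed row vector $\phi$, the vector $\phi Q^{-1}[Z_0^\top,\sqrt\lambda I]$ has squared norm $\phi Q^{-1}\phi^*$. Gaussian concentration, applied to its real and imaginary parts, gives
$$\|\phi V\|^2\in(1\pm\tfrac12)\,\phi Q^{-1}\phi^*\tag{8}$$
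with probability $1-4e^{-\Omega(\ell)}$. Let $F$ be $\Gamma$ or $\Phi$. If (8) holds for all rows of $F$, then $\|F[x]V\|^2=\Theta(\tau_x)$. The distribution
$$p_x=\|F[x]V\|^2/\|FV\|_F^2\tag{9}$$
then meets the hypothesis of Lemma 2.3. Using a $(1\pm\epsilon)$-estimate of $\|FV\|_F^2$ in the weights adds only $O(\epsilon)$ error.

**Part 2.** The matrix $\Gamma$ has $2^{\operatorname{poly}(L)}$ rows, so $\ell=\operatorname{poly}(L)$ gives (8) for all of them. Apply Lemma 4.1 with $F_1=\Gamma$, $F_2=V^\top$ and $v=\mathbf 1$, so that $W=\Gamma V$. The first index of a sampled entry has distribution (9), and each sample costs $\widetilde O(n)$. The lemma also estimates $\|\Gamma V\|_F^2$. Apply Lemma 2.3 and (7), and stack real and imaginary parts.

**Part 3.** Take $\ell=O(qL)$. Then (8) holds with high probability for all $d^q$ rows of $\Phi$ and for the $n$ standard basis vectors. Let $V'$ be $V$ with row $i$ multiplied by the norm of column $i$ of $\Phi$. By (8),
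$$\|V'\|_F^2=O\big(\|\Phi\|_F^2/\lambda\big),\qquad\|\Phi V\|_F^2=\Theta(s_\lambda)=\Omega\Big(\frac{\|\Phi\|_F^2}{\|\Phi\|_F^2+\lambda}\Big).$$
Hence $\kappa:=\|V'\|_F^2/\|\Phi V\|_F^2\le\operatorname{poly}(N)$.

To draw one row, first use Lemma 4.1 to choose a column $j$ of $V$ in proportion to $\|\Gamma Ve_j\|^2$. Then run RowSampler$([q],V'e_j)$ on the normalized factors. Theorem 3.2 gives
$$\sum_j\Big|\|\Gamma Ve_j\|^2-\|\Phi Ve_j\|^2\Big|\le\delta\|V'\|_F^2.$$
Combining this with Lemma 4.3, the coupled sample is within total variation distance $O(q\delta\kappa)$ of (9) for $F=\Phi$.

For large $C$, all $O(\epsilon^{-2}s\log n)$ samples can therefore be coupled to independent samples from (9), with failure probability $1/\operatorname{poly}(n)$. Also $\|\Gamma V\|_F^2\in(1\pm\epsilon)\|\Phi V\|_F^2$, so Lemma 4.1 supplies the normalization. Drawing $x$ and computing $\Phi[x]$ and $\|\Phi[x]V\|^2$ takes time $\widetilde O(qn)$. Lemma 2.3 completes the proof. ∎

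## D Proof of Theorem 6.1

Let the factors of $u$ be independent and uniform on the unit sphere of $\mathbb C^d$. By averaging, we can fix a sketch $S$ for which $F=\|Su\|^2$ satisfies $\mathbb E_u(F-1)^2\le\epsilon^2$. Then $\mathbb EF\ge1/2$ and $\operatorname{Var}F\le\epsilon^2$.

**A variance bound.** For one uniform unit vector $z$ and Hermitian $P,Q$,
$$\mathbb E\big[(z^*Pz)(z^*Qz)\big]=\frac{\operatorname{tr}P\operatorname{tr}Q+\operatorname{tr}(PQ)}{d(d+1)}.$$
Take an orthonormal basis of the Hermitian matrices that contains $I/\sqrt d$. The corresponding variables $z^*Pz$ are orthogonal, with second moments at least $1/(d(d+1))$.

Now let $z$ be a tensor product of $j\le d$ independent uniform unit vectors, and let $M\succeq0$ have rank at most $m$. Expand $M$ in the product basis. Using $\|M\|_F^2\ge(\operatorname{tr}M)^2/m$ and $\mathbb E\,z^*Mz=\operatorname{tr}M/d^j$, we obtain
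$$\operatorname{Var}(z^*Mz)\ge\frac{\|M\|_F^2-(\operatorname{tr}M)^2/d^j}{(d(d+1))^j}\ge\frac1e\,(\mathbb E\,z^*Mz)^2\Big(\frac1m-\frac1{d^j}\Big)_+.\tag{10}$$

**Exposing the leaves.** Put $h=\lfloor q/(2k)\rfloor$. For $i=1,\dots,h$, choose a lowest node $\nu_i$ with at least $k$ unexposed leaves below it, and expose all of them. Each step exposes between $k$ and $2k$ leaves. Thus all $h$ steps are possible, and the nodes $\nu_i$ are distinct.

Let $F_i$ be the conditional expectation of $F$ after step $i$. Condition on the leaves exposed earlier, and let $z$ be the tensor product of the new leaves. The output of $\nu_i$ is linear in $z$, and $F_i$ is a positive semidefinite quadratic form in that output. So $F_i=z^*Mz$ with $M\succeq0$ of rank at most $m_{\nu_i}$.

Martingale differences are orthogonal, and $\mathbb EF_{i-1}^2\ge1/4$. By (10),
$$\epsilon^2\ge\operatorname{Var}F\ge\frac1{4e}\sum_{i=1}^h\Big(\frac1{m_{\nu_i}}-2^{-k}\Big).$$
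Since $h2^{-k}\le\epsilon^2$, we get $\sum_i1/m_{\nu_i}\le(4e+1)\epsilon^2\le12\epsilon^2$. The Cauchy–Schwarz inequality gives $\sum_im_{\nu_i}\ge h^2/(12\epsilon^2)$. ∎

## E Proof of Corollary 7.1

It suffices to factor each one-dimensional kernel matrix as $X^{(a)\top}X^{(a)}$, in time $\widetilde O(n)$ and with $O(L)$ nonzeros per column. Entrywise error $e^{-CL}$ for large $C$ is allowed. It changes $K$ by at most $\epsilon\lambda/n$ in operator norm, and its statistical dimension by at most $1$.

**Matérn and Laplace factors.** A Matérn process of smoothness $r-\frac12$, together with its first $r-1$ derivatives, is a Gaussian Markov process (see Hartikainen and Särkkä, 2010). The case $r=1$ is the Laplace kernel.

Put the distinct coordinate values in a balanced search tree and generate their states level by level. By the Markov property, the state at a node is a linear function of the states at its nearest left and right ancestors, plus a linear function of $r$ new independent standard Gaussians. Each process value is therefore a combination of $O(r\log n)$ independent standard Gaussians. Its coefficient vector is the required column.

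**Gaussian factors.** After scaling,
$$e^{-(x-y)^2/2}=\sqrt{2/\pi}\int e^{-(z-x)^2}e^{-(z-y)^2}\,dz.$$
Replace the integral by a sum over a grid of spacing $(CL)^{-1/2}$. In the feature vector of $x$, keep only the grid points with $|z-x|\le\sqrt{CL}$. Poisson summation and the Gaussian tail bound give error $e^{-\Omega(CL)}$, and $O(L)$ entries remain.

In both cases $N=\widetilde O(nq)$, and Theorem 5.1 applies. ∎
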